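# A Short Proof that $k$-variable Pattern Languages are Learnable from Examples

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper gives a short proof of the theorem of Kearns and Pitt [5] that $k$-variable *pattern languages* are learnable in polynomial time for every fixed $k$. A *pattern*, such as $p=x_10x_21x_1$, is a string that may contain variables as well as constants. Its language $L(p)$ consists of the strings that result from replacing the variables by constant strings. The empty string $\lambda$ is permitted, so $x_1=10$, $x_2=\lambda$ shows that $100110\in L(p)$.

In the theorem, the target pattern has length at most $n$. A positive example is made by drawing $k$ substitution strings of length at most $s$ independently, each from its own arbitrary distribution. Negative examples follow an arbitrary distribution. With probability at least $1-\delta$, the learner must output a union of patterns in at most $k$ variables that has error at most $\epsilon$ on each kind of example. We prove the theorem under exactly these assumptions, with running time $(2kns/\epsilon)^{O(k)}\log^3(2/\delta)$. The bound in [5] is doubly exponential in $k$.

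The proof is complete at Theorem 6. In Section 6, a separate argument removes the independence assumption, which answers the first open question of [5]. We do not treat the extension to homomorphisms, which [5] announces but leaves out of its theorem.

Pattern languages were introduced by Angluin [1]. Schapire [11] showed that, with no bound on the number of variables, they are not learnable under arbitrary distributions unless P/poly $=$ NP/poly. Rossmanith and Zeugmann [10] studied $k$-variable patterns in a different model, with positive data and restricted distributions. We know of no proof of the Kearns–Pitt theorem besides the original one, and of no earlier answer to their question.

The algorithm for the main theorem is that of [5], less its final set cover step. It guesses the substitutions in a positive example, parses the example with a greedy procedure that goes back to Marron and Ko [9] and Marron [8], and discards the resulting pattern if it accepts a negative example. The plan of covering the target by patterns in which some variables have been fixed is also due to Kearns and Pitt. For one and two variables, Marron had shown that few strings defeat the greedy parser, which is a precursor of our Lemma 2.

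What is new is the analysis. The difficulty is that the parser may fail on most of the distribution. Kearns and Pitt divide its failures into as many as $3k^2+3k$ events, each needing a covering lemma, and they prove one kind of these lemmas in their extended abstract. They then fix variables one at a time in an *event tree* of depth $k$. The tree loses probability in four ways at each node, and its probability bounds are squared at each level. Partial set cover and Occam's Razor finish the proof.

We replace the case analysis and the tree by one observation. Whatever the other variables receive, at most $ns^2$ values of $x_i$ can occur in the example starting outside the copies of $x_i$. Call a value *light* if it is nonempty and has small probability. A union bound then shows that light values rarely mislead the parser. The remaining *heavy* values are few, so we can treat all of them as constants at once. Thus nearly every positive example yields a pattern that accepts it, that accepts no negative example, and that belongs to a fixed list of polynomial length.

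## 2 Definitions and Notation

Let $\Sigma$ be a finite nonempty alphabet, let $k,n,s\ge 1$, and let $0<\epsilon,\delta<1$. A *pattern* is a string over $\Sigma\cup\{x_1,\dots,x_k\}$. For a tuple $u=\langle u_1,\dots,u_k\rangle$ of strings in $\Sigma^*$, we write $q[u]$ for the result of replacing each $x_i$ in the pattern $q$ by $u_i$. The set of all such strings is $L(q)$. For a set $H$ of patterns, $L(H)=\bigcup_{q\in H}L(q)$. A *binding* assigns strings to some of the variables, possibly none.

The target $p$ is a pattern of length at most $n$. A pattern $q$ is *safe* if $L(q)\subseteq L(p)$. Replacing a variable throughout a safe pattern by any pattern, in particular by a constant string, gives a safe pattern.

Let $D_1,\dots,D_k$ be arbitrary distributions on strings of length at most $s$, including $\lambda$. The positive distribution $D^+$ is that of $p[u]$ when $u$ is drawn from $D_1\times\cdots\times D_k$. If $x_i$ does not occur in $p$, we take $u_i=\lambda$ always, which does not change $D^+$. Hence each $u_i$ is a substring of $p[u]$. The negative distribution $D^-$ is any distribution on strings outside $L(p)$ of length at most $ns$.

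**Definition 1** *An algorithm* PAC-learns *the $k$-variable patterns if, for all $p$, $D^+$ and $D^-$ as above, given $n,s,\epsilon,\delta$ and independent draws from the two distributions, it outputs a set $H$ of patterns that with probability at least $1-\delta$ satisfies*
$$D^+(L(H))\ge 1-\epsilon\qquad\text{and}\qquad D^-(L(H))\le\epsilon .$$
*For fixed $k$, its running time must be polynomial in $n$, $s$, $1/\epsilon$, $1/\delta$ and $|\Sigma|$.*

We count operations on single symbols at unit cost, and we set
$$N=ns^2,\qquad \theta=\frac{\epsilon}{2kN},\qquad l=\Big(2+\frac1\theta\Big)^k,\qquad m=\Big\lceil\frac{2l}{\epsilon}\ln\frac{2l}{\delta}\Big\rceil .$$

## 3 The Algorithm UNION

The parser GREEDY (Figure 1, at the end) receives a string $w$ and a binding of variables to *nonempty* strings. It reads $w$ from left to right. If the string of some bound variable begins at the current position, it outputs that variable and skips the string. Otherwise it outputs the current letter and advances one position. Ties may be broken by any fixed rule.

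Let $C(w)$ be the set of outputs of GREEDY on $w$, over all bindings to nonempty substrings of $w$ of length at most $s$. An example has length at most $ns$, so it has at most $N$ such substrings, and $|C(w)|\le (N+1)^k$. The empty binding shows that $w\in C(w)$.

The algorithm UNION (Figure 2) draws $m$ positive examples and collects their sets $C(w)$ in a pool $C$. It then *prunes* the pool: it draws $\lceil (|C|/\epsilon)\ln(2|C|/\delta)\rceil$ negative examples and deletes each pattern that accepts one of them. It outputs all surviving patterns.

Every pattern in the pool has length at most $ns$. To decide whether $z\in L(q)$, it suffices to try all $k$-tuples of substrings of $z$, including $\lambda$, and there are at most $(ns+1)^{2k}$ of these. Since $|C|\le m(N+1)^k$, the running time is $(2kns/\epsilon)^{O(k)}\log^3(2/\delta)$.

## 4 Heavy Strings and Light Strings

A string $v$ is *heavy* for $x_i$ if $v=\lambda$ or $D_i(v)>\theta$, and *light* otherwise. Given a tuple $u$, we call the variable $x_i$ heavy or light according as $u_i$ is. These notions are used only in the analysis.

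The *residual pattern* $p_u$ is obtained from $p$ by replacing each heavy variable $x_i$ by $u_i$. It is safe, and it accepts $p[u]$. Each variable either stays in place or receives one of at most $1+1/\theta$ heavy strings. Therefore **there are at most $l$ residual patterns.**

Each occurrence of $x_i$ in $p$ gives rise to an interval of positions in $p[u]$, which we call a *copy* of $x_i$.

**Definition 2** *For a tuple $u$, the variable $x_i$ has a* false match *at position $a$ if $u_i\neq\lambda$, the string $u_i$ occurs in $p[u]$ starting at $a$, and $a$ lies in no copy of $x_i$. The tuple is* good *if no light variable has a false match.*

We first check that false matches are the only danger to the parser.

**Lemma 1** *If $u$ is good, then $p_u\in C(p[u])$.*

**Proof:** Run GREEDY on $w=p[u]$ with each light variable $x_i$ bound to $u_i$. This is one of the bindings tried for $C(w)$. The string $w$ splits into nonempty blocks, one for each symbol of $p_u$: a single letter for a constant, and a copy for a variable.

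Suppose GREEDY is at the start of the block of the symbol $y$. This position lies in no copy of a light variable other than $y$. Since $u$ is good, no bound variable other than $y$ matches here. If $y$ is a variable, then it does match. So whether $y$ is a variable or a constant, GREEDY outputs $y$ and moves to the next block. By induction, its output is $p_u$. □

We next count false matches. For example, if $p=01x_1$, the strings with a false match at position 1 are $0,01,010,\dots$, one of each length. This is the familiar fact that a string overlapping itself is determined by its period and its length [7]. The same uniqueness holds at any position and for any pattern.

**Lemma 2** *Fix $i$, and fix $u_j$ for all $j\ne i$. At most $N$ values of $u_i$ give $x_i$ a false match.*

**Proof:** There are $s$ choices for the length of $u_i$ and at most $ns$ for the position $a$ of the match. We show that each pair of choices admits at most one value.

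Suppose that two values $v\ne v'$ of the same length both give a false match at $a$, in the examples $w$ and $w'$ respectively. These examples have their copies of $x_i$ in the same places, and they agree outside those copies. Let $t$ be the first index at which $v$ and $v'$ differ. Then $w$ and $w'$ differ at position $a+t-1$, so this position lies in a copy of $x_i$. That copy does not contain $a$, and so it begins after $a$. Position $a+t-1$ is therefore its $t'$-th position for some $t'<t$. But then $v$ and $v'$ differ at index $t'$, contradicting the choice of $t$. □

**Lemma 3** *A random tuple is good with probability at least $1-\epsilon/2$.*

**Proof:** Fix $i$ and condition on all $u_j$ with $j\ne i$. By independence, $u_i$ still has distribution $D_i$. At most $N$ light values give $x_i$ a false match, and each has probability at most $\theta$. So $x_i$ is light and has a false match with probability at most $N\theta$. Summing over $i$ gives $kN\theta=\epsilon/2$. □

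## 5 Putting the Pieces Together

It remains to show that the sample finds the residual patterns that matter, and that pruning removes the harmful patterns.

**Lemma 4** *With probability at least $1-\delta/2$, the pool $C$ contains a set $Q$ of at most $l$ safe patterns with $D^+(L(Q))\ge1-\epsilon$.*

**Proof:** Give each residual pattern $q$ the weight $\Pr(u\text{ is good and }p_u=q)$. Let $Q$ consist of those of weight at least $\epsilon/(2l)$. If $p[u]\notin L(Q)$, then either $u$ is not good, or $u$ is good and $p_u\notin Q$. By Lemma 3, this has probability at most $\epsilon/2+l\cdot\epsilon/(2l)=\epsilon$.

By Lemma 1, each positive example puts a given $q\in Q$ into the pool with probability at least $\epsilon/(2l)$. So the probability that some member of $Q$ is absent is at most $l\,e^{-m\epsilon/(2l)}\le\delta/2$. □

The next lemma is the standard pruning argument, used also in [5].

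**Lemma 5** *For any nonempty pool $C$, pruning keeps every safe pattern. With probability at least $1-\delta/2$, the set $H$ of survivors satisfies $D^-(L(H))\le\epsilon$.*

**Proof:** A safe pattern accepts no negative example. A pattern $q$ with $D^-(L(q))>\epsilon/|C|$ survives with probability at most $e^{-\ln(2|C|/\delta)}=\delta/(2|C|)$. Thus with probability at least $1-\delta/2$ no such pattern survives, and then $D^-(L(H))\le|C|\cdot\epsilon/|C|=\epsilon$. □

**Theorem 6** *For every fixed $k$, UNION PAC-learns the $k$-variable patterns under every product distribution on substitutions and every distribution on negative examples. Its hypothesis is a union of polynomially many patterns in at most $k$ variables, and its running time is $(2kns/\epsilon)^{O(k)}\log^3(2/\delta)$.*

**Proof:** With probability at least $1-\delta$, the conclusions of Lemmas 4 and 5 both hold. Then $Q\subseteq H$, so both errors are at most $\epsilon$. The size and time bounds were obtained in Section 3. □

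The algorithm COVER of [5] ends by shortening its hypothesis with greedy set cover. Theorem 6 does not need this step. We show that it may be retained, so that the result also holds in the form of Theorem 10 of [5], with our sample sizes.

**Corollary 7** *With a final greedy set cover step, the same error and confidence are achieved in polynomial time by a hypothesis of at most $\lceil l'\ln(4/\epsilon)\rceil$ patterns, where $l'=(2+16kN/\epsilon)^k$.*

**Proof:** Run UNION with parameters $\epsilon/8$ and $\delta/2$. With probability at least $1-\delta/2$, its output $H$ has negative error at most $\epsilon/8$ and contains a set $Q$ of at most $l'$ patterns with positive error at most $\epsilon/8$.

Draw $m_2=\lceil 32\epsilon^{-2}\ln(2^{|H|+2}/\delta)\rceil$ new positive examples. By Hoeffding's inequality [4], the frequency of an event among them differs from its probability by more than $\epsilon/8$ with probability at most $2e^{-m_2\epsilon^2/32}$. So with probability at least $1-\delta/2$, every subset of $H$ has sample error within $\epsilon/8$ of its positive error. In particular, $Q$ misses at most a fraction $\epsilon/4$ of the sample.

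While the uncovered fraction $f$ of the sample exceeds $\epsilon/2$, choose the pattern of $H$ that accepts the most uncovered examples, making at most $\lceil l'\ln(4/\epsilon)\rceil$ choices. Some member of $Q$ covers a further fraction at least $(f-\epsilon/4)/l'$, so each choice multiplies $f-\epsilon/4$ by at most $1-1/l'$. The process therefore ends with $f\le\epsilon/2$. The chosen patterns have positive error at most $5\epsilon/8$, and their negative error is at most that of $H$. □

## 6 Dependent Substitutions

Now let the tuple $u$ have an *arbitrary* distribution, still with all $|u_i|\le s$. Lemma 3 can fail, for instance when $u_1$ is always a prefix of $u_2$. The remedy is to parse $k+1$ examples at once.

A *table* is a list of $r\ge1$ strings of equal length, called its rows. We read it column by column, as a string over the alphabet $\Sigma^r$, and we identify each letter $a\in\Sigma$ with the constant column $(a,\dots,a)$. Tables can be substituted for variables, and this acts row by row. The definitions of GREEDY and $C(W)$ apply to a table $W$, except that we discard any output containing a nonconstant column.

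The new algorithm draws $M=\lceil 2K/(\epsilon\delta)\rceil$ positive examples, where $K=(k+1)(s+1)^k$. Its pool is the union of the sets $C(W)$ over all tables $W$ formed from $k+1$ of these examples, with repetition allowed. It prunes the pool as before and outputs the survivors. The pool is nonempty and has at most $M^{k+1}(N+1)^k$ patterns, so the running time is polynomial for fixed $k$.

**Definition 3** *Tables $V_1,\dots,V_d$ with the same number of rows are* separated *if, in the list consisting of the letters of $\Sigma$ and $V_1,\dots,V_d$, no entry is a prefix of another. The* type *of a tuple $u$ is $\langle|u_1|,\dots,|u_k|\rangle$.*

Suppose $V_1,\dots,V_d$ are separated and $q$ is a pattern in $x_1,\dots,x_d$. Then the $V_i$ are nonempty, and at most one entry of the list can begin at any position of $q[V_1,\dots,V_d]$. Hence GREEDY, with each $x_i$ bound to $V_i$, recovers $q$ from this table.

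The first half of the next proof is the prefix cancellation argument known from the defect theorem [2, 7]. Kobayashi, Sato, Shinohara and Yoshinaka [6] use the same cancellations to infer *solvable* tuple patterns from observed tuples. Here the tuples are hidden and the target is unrestricted, and the point is that $k+1$ rows suffice.

**Lemma 8** *Let $w_1,\dots,w_r$ be positive examples generated by tuples of one type. For some table $W'$ formed from $k+1$ of them, with repetition allowed, $C(W')$ contains a safe pattern that accepts all of $w_1,\dots,w_r$.*

**Proof:** Let $W$ be the table with rows $w_1,\dots,w_r$. Consider representations $W=q[V_1,\dots,V_d]$, where $0\le d\le k$, the pattern $q$ is safe and uses only $x_1,\dots,x_d$, and each $V_i$ is a table of length at most $s$. Since the tuples have one type, there is such a representation with $q=p$. Choose one that minimizes $d+\sum_i|V_i|$. Its pattern $q$ accepts every row of $W$.

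Each of $x_1,\dots,x_d$ occurs in $q$ and each $V_i$ is nonempty, since otherwise we could delete a variable and renumber. Suppose that $V_j=aY$ for a letter $a$, or that $V_j=V_iY$ with $i\ne j$. Replace $x_j$ throughout $q$ by $ax_j$ or $x_ix_j$ respectively, and replace $V_j$ by $Y$. This gives a smaller representation, which is impossible. So $V_1,\dots,V_d$ are separated.

Renumber so that $|V_1|\le\dots\le|V_d|$. For $j=0,\dots,d$ we find a nonempty set of at most $j+1$ rows on which $V_1,\dots,V_j$ are separated. For $j=0$, any single row will do.

Suppose we have the rows for $j-1$. On these rows, at most one entry $Z$ among the letters and $V_1,\dots,V_{j-1}$ is a prefix of $V_j$, because of any two prefixes of a string, one is a prefix of the other. If there is such a $Z$, add a row in which $Z$ is not a prefix of $V_j$. One exists because the full tables are separated. Adding a row creates no new prefix relation, so now no earlier entry is a prefix of $V_j$. Since $V_j$ is at least as long as each earlier entry, it is not a prefix of any of them either.

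We end with at most $k+1$ rows, and repeat one if needed to obtain exactly $k+1$. Restricting to these rows gives $W'=q[V'_1,\dots,V'_d]$, where the $V'_i$ are separated substrings of $W'$ of length at most $s$. Hence $q\in C(W')$. □

We finish with a standard leave-one-out argument, as in [3].

**Theorem 9** *For every fixed $k$, the $k$-variable patterns are PAC-learnable by unions of patterns in at most $k$ variables, under arbitrary distributions on substitution tuples and on negative examples.*

**Proof:** Draw $M+1$ tuples independently and form their examples. Call a draw *missed* if no safe pattern in the pool built from the other $M$ draws accepts its example. For each type that occurs, mark the at most $k+1$ draws supplied by Lemma 8. At most $K$ draws are marked, and no unmarked draw is missed. By symmetry, the last draw is missed with probability at most $K/(M+1)\le\epsilon\delta/2$.

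This probability is the expected positive error of the union of the safe patterns in a pool built from $M$ examples. By Markov's inequality, that error exceeds $\epsilon$ with probability at most $\delta/2$. Lemma 5 completes the proof. □

## 7 Conclusions and Future Research

The Kearns–Pitt theorem rests on one fact about strings: once the other substitutions are fixed, a false match is determined by its position and length. A single probability threshold then does the work of the event tree, and the running time becomes singly exponential in $k$ up to a factor $k^{O(k)}$. Parsing $k+1$ examples together removes the need for independence.

The exponent of $s$ in the running time is $O(k)$ in Theorem 6 but $O(k^2)$ in Theorem 9, and it would be interesting to close this gap. Both algorithms also output unions. Our arguments do not decide whether, for fixed $k$, an accurate hypothesis consisting of a single pattern can be found in polynomial time.

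## References

[1] D. Angluin. Finding patterns common to a set of strings. *Journal of Computer and System Sciences* 21 (1980), 46–62.

[2] J. Berstel, D. Perrin, J.-F. Perrot and A. Restivo. Sur le théorème du défaut. *Journal of Algebra* 60 (1979), 169–180.

[3] D. Haussler, N. Littlestone and M. K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation* 115 (1994), 248–292.

[4] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58 (1963), 13–30.

[5] M. Kearns and L. Pitt. A polynomial-time algorithm for learning $k$-variable pattern languages from examples. *Proceedings of COLT*, 1989, 57–71.

[6] N. Kobayashi, R. Sato, A. Shinohara and R. Yoshinaka. Solvable tuple patterns and their applications to program verification. arXiv:2508.20365.

[7] M. Lothaire. *Combinatorics on Words*, Chapter 1. Addison-Wesley, 1983.

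[8] A. Marron. Learning pattern languages from a single initial example and from queries. *Proceedings of COLT*, 1988, 345–358.

[9] A. Marron and K. Ko. Identification of pattern languages from examples and queries. *Information and Computation* 74 (1987), 91–112.

[10] P. Rossmanith and T. Zeugmann. Learning $k$-variable pattern languages efficiently stochastically finite on average from positive data. *Proceedings of ICGI*, 1998.

[11] R. E. Schapire. Pattern languages are not learnable. *Proceedings of COLT*, 1990, 122–129.

---

GREEDY$(w,b)$, where $b$ binds some variables to nonempty strings:

1. If $w=\lambda$, halt.
2. If $b(x_i)$ is a prefix of $w$ for some bound variable $x_i$, output one such $x_i$ and remove $b(x_i)$ from the front of $w$. Otherwise, output and remove the first symbol of $w$.
3. Go to step 1.

**Figure 1:** Algorithm GREEDY

UNION$(n,s,\epsilon,\delta)$:

1. Draw $w_1,\dots,w_m$ from $D^+$, and let $C=C(w_1)\cup\dots\cup C(w_m)$.
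2. Draw $\lceil(|C|/\epsilon)\ln(2|C|/\delta)\rceil$ strings from $D^-$.
3. Output the patterns of $C$ that accept none of the strings drawn in step 2.

**Figure 2:** Algorithm UNION
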